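# Two-stage distributionally robust noncooperative games: A corrected existence theorem and its proof by a single Brouwer argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existence theorem of Hori and Yamashita for two-stage distributionally robust games is revisited. It is false as printed, and we prove a corrected form. (i) For finitely many scenarios, we add only that the second-stage constraints have convex graphs. An equilibrium then comes from Brouwer's theorem applied to the average of two proximal maps. No regularity of recourse functions, no worst-case distribution, and no equilibrium existence theorem is used. (ii) A limit argument extends the result to arbitrary Euclidean scenario sets, provided that the recourse values have a uniformly integrable continuous bound and, at nonisolated scenarios, do not depend on the choice of second-stage equilibrium. The original argument tacitly relies on conditions of all three kinds, and two-player examples show that none of the three can be deleted.

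**Keywords** — Two-stage distributionally robust Nash games; Existence of equilibria; Brouwer's theorem; Proximal map

**Mathematics Subject Classification 2020** — 91A15 · 90C17 · 47H10

## 1 Introduction

In a two-stage noncooperative game, each player commits to a decision, observes a random scenario, and then takes a recourse action. The game is distributionally robust if the players evaluate their future costs by the worst expectation over a set of distributions. An equilibrium must be optimal for every player both before the observation and in each scenario after it.

For deterministic convex games, Rosen [13] obtained equilibria from Kakutani's theorem. Geanakoplos [7] showed that Brouwer's theorem suffices if the best responses carry a quadratic penalty. One-stage distributionally robust games were treated by Liu et al. [10] and more recently in [2, 6]. For risk-averse players with recourse, Pang et al. [12] worked with recourse functions, whereas Luna et al. [11] placed the variables of both stages in one optimization problem. Two-stage distributionally robust models of linear type appear in [5, 9].

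The closest work is that of Hori and Yamashita [8], whose Theorem 2.6 asserts existence in the nonlinear case. We know of no other proof of it. Their argument derives the continuity and convexity of the recourse functions, transfers these properties to the worst-case objectives, and applies Rosen's theorem to the two stages in turn. However, a recourse function depends on the rivals' second-stage actions, so the stages cannot in general be solved in turn. The convexity and continuity steps also need hypotheses that are not stated. In fact, **the printed theorem is false, so it cannot be proved at its literal strength.**

The contributions of this paper are the following.

- For finitely many scenarios, which is the setting of Sections 3–5 of [8], we give a short existence proof under the assumptions of [8] and convexity of the constraint graphs (Theorem 2.5). Compactness of the ambiguity sets is not needed.
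- We deduce existence for general scenario sets under two further conditions, one on integrability and one on multiple second-stage equilibria (Theorem 3.3). Both hold automatically in the finite case.
- We show that the theorem fails if any one of the three added conditions is deleted.

Table 1 lists what is removed from the proof. The limit argument for infinite scenario sets adds length, but it needs no further convexity or fixed-point argument.

Table 1: Ingredients of the existence proofs

| | Argument of [8] | Theorem 2.5 | Theorem 3.3 |
|---|---|---|---|
| Fixed-point step | Rosen, twice | Brouwer, once | Theorem 2.5 |
| Convexity of recourse functions | used | not used | not used |
| Continuity of recourse functions | used | not used | used |
| Attainment of the worst case | used | not used | not used |
| Dependence of recourse values on rivals' recourse | omitted | included | included |

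The proximal maps are taken from [7], and the joint strategy space is as in [11]. Optimality in that space need not give optimality in every scenario, because a worst-case expectation need not be strictly monotone; see Shapiro [14]. We overcome this by averaging with a second, scenariowise proximal map. Averaging is a familiar way to find common fixed points of nonexpansive maps [3, Chapter 4]. Here it works because neither map increases the player's cost.

Section 2 gives the model and treats finitely many scenarios. Section 3 treats general scenario sets, and Section 4 concludes. The counterexamples are in Appendix A.

**Notations:** The players are $j=1,\dots,N$. A profile is written $x=(x_j,x_{-j})$, where $x_{-j}$ collects the rivals' components. The norm $\|\cdot\|$ is Euclidean. A set-valued map is continuous if it is upper and lower semicontinuous.

## 2 Two-stage games and the existence of Nash equilibrium

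### 2.1 Model and definition of equilibrium

Let $\Xi\subset\mathbb R^t$ be a nonempty set of scenarios. Player $j$ has

- a first-stage strategy set $X_j\subset\mathbb R^{n_j}$ and cost $\theta_j(x)$, where $x\in X:=\prod_jX_j$;
- second-stage strategy sets $Y_j(x_j,\xi)\subset\mathbb R^{m_j}$ and cost $\gamma_j(y,x,\xi)$;
- a nonempty ambiguity set $\mathscr P_j$ of Borel probability measures on $\Xi$.

Write $\rho_j[f]:=\sup_{P\in\mathscr P_j}\mathbb E_P[f(\xi)]$. The recourse function is

$$Q_j(x,y_{-j},\xi):=\min_{v\in Y_j(x_j,\xi)}\gamma_j(v,y_{-j},x,\xi),\tag{1}$$

and the set of second-stage equilibria is

$$S(x,\xi):=\{y\mid y_j\in Y_j(x_j,\xi)\text{ and }\gamma_j(y,x,\xi)=Q_j(x,y_{-j},\xi)\text{ for all }j\}.$$

**Definition 2.1** ([8, Definition 2.1]). *A pair $(x^*,y^*(\cdot))$ is a* two-stage distributionally robust Nash equilibrium *(TSDRNE) if*

$$x_j^*\in\arg\min_{u\in X_j}\big\{\theta_j(u,x^*_{-j})+\rho_j[Q_j(u,x^*_{-j},y^*_{-j}(\cdot),\cdot)]\big\}\quad\forall j,\tag{2}$$

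$$y^*(\xi)\in S(x^*,\xi)\quad\forall\xi\in\Xi.\tag{3}$$

In [8], the argument $y_{-j}$ occurs in the problem defining $Q_j$ but is omitted from the symbol. We display it and evaluate it at the equilibrium, as is done in the equilibrium systems (23)–(26) and (32)–(35) of [8]. Remark 3.2 covers the reading in which it is fixed in advance.

### 2.2 Existence under finitely many scenarios

**Assumption 2.2.** *For every $j$:*

(a) *$\theta_j$ is continuous, and convex in $x_j$;*

(b) *$X_j$ is nonempty, compact, and convex;*

(c) *every sequence in $\mathscr P_j$ has a subsequence converging weakly to an element of $\mathscr P_j$;*

(d) *$\gamma_j$ is continuous, and jointly convex in $(y_j,x_j)$;*

(e) *$Y_j$ is continuous on $X_j\times\Xi$, with nonempty compact convex values;*

(f) *for each $\xi$, the graph $\{(u,v)\mid u\in X_j,\ v\in Y_j(u,\xi)\}$ is convex.*

**Remark 2.1.** Conditions (a)–(e) are Assumption 2.2 of [8]. Condition (f) is used in the proof of Lemma 2.3 there, where a convex combination of feasible pairs is taken to be feasible. It holds for the jointly convex constraint systems in Remark 2.1 of [8], and for the Cournot constraints $0\le y_j\le x_j$. Example A.1 shows that it cannot be deleted.

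We use two classical results.

**Proposition 2.3** ([1, Corollary 17.56 and Theorem 17.31]).

i. (Brouwer) *A continuous map of a nonempty compact convex subset of $\mathbb R^d$ into itself has a fixed point.*

ii. (Berge) *If a jointly continuous function is minimized over a nonempty compact set depending continuously on a parameter, then the optimal value is continuous in the parameter. So is the minimizer, if it is always unique.*

Let $g$ be a continuous convex function on a compact convex set $C\subset\mathbb R^d$, and let $a\in C$. We denote by $\operatorname{prox}(g,C,a)$ the unique minimizer of $g(w)+\|w-a\|^2$ over $w\in C$.

**Lemma 2.4** (cf. [7]). *The point $p=\operatorname{prox}(g,C,a)$ satisfies $g(p)\le g(a)-\|p-a\|^2$. If $p=a$, then $a$ minimizes $g$ over $C$.*

*Proof.* The inequality follows by comparing $p$ with $a$. If $p=a$, then for $w\in C$ and $0<s\le1$,

$$g(a)\le g(a+s(w-a))+s^2\|w-a\|^2\le g(a)+s\,(g(w)-g(a))+s^2\|w-a\|^2.$$

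Subtract $g(a)$, divide by $s$, and let $s\to0$. □

**Theorem 2.5.** *Suppose that $\Xi$ is finite and that Assumption 2.2 holds, except possibly for (c). Then a TSDRNE exists.*

*Proof.* Let $Z_j$ be the set of plans $z_j=(x_j,y_j(\cdot))$ with $x_j\in X_j$ and $y_j(\xi)\in Y_j(x_j,\xi)$ for all $\xi$. It is finite-dimensional, and it is nonempty, compact, and convex by (b), (e), and (f). On $Z:=\prod_jZ_j$, define

$$F_j(z):=\theta_j(x)+\rho_j[\gamma_j(y(\cdot),x,\cdot)].$$

As a supremum of expectations, $\rho_j$ is nondecreasing, convex, and $1$-Lipschitz in the maximum norm. Hence $F_j$ is continuous, and convex in $z_j$, by (a) and (d).

Player $j$ can revise either the whole plan or each recourse action separately:

$$A_j(z):=\operatorname{prox}\big(F_j(\cdot,z_{-j}),\,Z_j,\,z_j\big),$$

$$B_j(z):=(x_j,b_j(\cdot)),\qquad b_j(\xi):=\operatorname{prox}\big(\gamma_j(\cdot,y_{-j}(\xi),x,\xi),\,Y_j(x_j,\xi),\,y_j(\xi)\big).$$

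Both maps take $Z$ into $Z_j$ and are continuous by Berge's theorem. Brouwer's theorem gives $z\in Z$ with

$$z_j=\tfrac12A_j(z)+\tfrac12B_j(z)\quad\forall j.\tag{4}$$

By Lemma 2.4, the revision $A_j$ lowers $F_j(\cdot,z_{-j})$ by at least $\|A_j(z)-z_j\|^2$. The revision $B_j$ does not raise it, since $B_j$ raises $\gamma_j$ in no scenario. By convexity,

$$F_j(z)\le\tfrac12F_j(A_j(z),z_{-j})+\tfrac12F_j(B_j(z),z_{-j})\le F_j(z)-\tfrac12\|A_j(z)-z_j\|^2.$$

Thus $A_j(z)=z_j$, and then $B_j(z)=z_j$ by (4). By Lemma 2.4, the second equality gives (3), and the first says that $z_j$ minimizes $F_j(\cdot,z_{-j})$ over $Z_j$.

Given $u\in X_j$, choose $v(\xi)$ attaining $Q_j(u,x_{-j},y_{-j}(\xi),\xi)$ for each $\xi$. The objective in (2) equals $F_j((u,v),z_{-j})$ at $u$, and by (3) it equals $F_j(z)$ at $x_j$. Hence (2) holds. □

## 3 Existence under general scenario sets

Two further conditions are needed when $\Xi$ is infinite.

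**Assumption 3.1.** *For every $j$:*

(g) *there is a continuous $M_j\colon\Xi\to[0,\infty)$ with $\lim_{r\to\infty}\rho_j[M_j\mathbf 1_{\{M_j>r\}}]=0$ such that*
$$|Q_j(u,x_{-j},y_{-j},\xi)|\le M_j(\xi)\quad\text{for all }u\in X_j,\ x\in X,\ \xi\in\Xi,\ y\in S(x,\xi);$$

(h) *if $\xi$ is not an isolated point of $\Xi$, then for each $u\in X_j$ and $x\in X$, the value $Q_j(u,x_{-j},y_{-j},\xi)$ is the same for all $y\in S(x,\xi)$.*

**Remark 3.1.** Under Assumption 2.2, condition (g) holds with a constant $M_j$ if $\Xi$ is compact or $\gamma_j$ is bounded. An integrability condition is needed in [8] to pass from the continuity of $Q_j$ to that of its expectation (Example A.2). Condition (h) holds in each of the following cases:

- $\Xi$ is finite or, more generally, all its points are isolated;
- each second-stage game has at most one equilibrium;
- $Q_j$ does not depend on $y_{-j}$, which is how the proof in [8] treats it.

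The next lemma is a uniform version of the extended continuous mapping theorem (cf. [4, Theorem 5.5]). We use the portmanteau inequality: if $P_k\to P$ weakly, then $\limsup_kP_k(C)\le P(C)$ for every closed set $C$ [4, Theorem 2.1].

**Lemma 3.2.** *Suppose that (c) and (g) hold. Let $h_k$ be Borel functions with $0\le h_k\le2M_j+\kappa$ for a constant $\kappa\ge0$. If $h_k(\xi^k)\to0$ whenever $\xi^k$ converges in $\Xi$, then $\rho_j[h_k]\to0$.*

*Proof.* Otherwise, along a subsequence, there are $P_k\in\mathscr P_j$ with $\mathbb E_{P_k}[h_k]\ge\delta>0$ and $P_k\to P$ weakly. For $\varepsilon>0$, let $C_l$ be the closure in $\Xi$ of $\bigcup_{k\ge l}\{h_k\ge\varepsilon\}$. By hypothesis, these sets decrease to the empty set. Hence $\limsup_kP_k(h_k\ge\varepsilon)\le\inf_lP(C_l)=0$. For $r\ge1$,

$$\mathbb E_{P_k}[h_k]\le\varepsilon+(2r+\kappa)P_k(h_k\ge\varepsilon)+(2+\kappa)\rho_j[M_j\mathbf 1_{\{M_j>r\}}].$$

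Letting $k\to\infty$, and then $r\to\infty$ and $\varepsilon\to0$, gives a contradiction. □

We can now prove the corrected form of [8, Theorem 2.6].

**Theorem 3.3.** *Suppose that Assumptions 2.2 and 3.1 hold. Then a TSDRNE exists for which the integrands in (2) are continuous in $\xi$.*

*Proof.* By Berge's theorem, $Q_j$ is continuous. Together with (e) and the continuity of $\gamma_j$, this gives the following property:

(∗) If $(x^k,\xi^k)\to(x,\xi)$ in $X\times\Xi$ and $w^k\in S(x^k,\xi^k)$, then $\{w^k\}$ is bounded and its cluster points lie in $S(x,\xi)$.

*Discretization.* Let $\eta_1,\eta_2,\dots$ be dense in $\Xi$, and let $\Xi_k:=\{\eta_1,\dots,\eta_k\}$. Given $\xi$, let $\eta$ be the first point of $\Xi_k$ nearest to $\xi$. Put $\pi_k(\xi):=\eta$ if $M_j(\eta)\le M_j(\xi)+1$ for all $j$, and $\pi_k(\xi):=\eta_1$ otherwise. The maps $\pi_k$ are Borel. With $\kappa:=1+\max_jM_j(\eta_1)$, density and the continuity of $M_j$ give

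$$M_j\circ\pi_k\le M_j+\kappa,\qquad \pi_k(\xi^k)\to\xi\ \text{ whenever }\xi^k\to\xi\text{ in }\Xi.\tag{5}$$

Apply Theorem 2.5 to $\Xi_k$ with the ambiguity sets $\{P\circ\pi_k^{-1}\mid P\in\mathscr P_j\}$, and compose the second-stage strategies with $\pi_k$. We obtain $x^k\in X$ and $y^k(\xi)\in S(x^k,\pi_k(\xi))$ such that

$$x_j^k\in\arg\min_{u\in X_j}\big\{\theta_j(u,x^k_{-j})+\rho_j[Q_j(u,x^k_{-j},y^k_{-j}(\cdot),\pi_k(\cdot))]\big\}\quad\forall j.\tag{6}$$

*Second stage.* Pass to a subsequence with $x^k\to x^*$. By (∗), the sequence $\{y^k(\xi)\}$ is bounded for each $\xi$. Since $\Xi$ has at most countably many isolated points, a diagonal subsequence converges at all of them. For every $\xi\in\Xi$, let $y^*(\xi)$ be a cluster point of $\{y^k(\xi)\}$ along this subsequence. Then (3) holds by (∗).

*First stage.* Fix $j$ and a sequence $u^k\to u$ in $X_j$, and put

$$f_k(\xi):=Q_j(u^k,x^k_{-j},y^k_{-j}(\xi),\pi_k(\xi)),\qquad f(\xi):=Q_j(u,x^*_{-j},y^*_{-j}(\xi),\xi).$$

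We claim that $f_k(\xi^k)\to f(\xi)$ and $f(\xi^k)\to f(\xi)$ whenever $\xi^k\to\xi$ in $\Xi$. If $\xi$ is isolated, then $\xi^k=\xi$ eventually and $y^k(\xi)\to y^*(\xi)$, so the claim follows from the continuity of $Q_j$. Otherwise, (∗) shows that $\{y^k(\xi^k)\}$ and $\{y^*(\xi^k)\}$ are bounded, with all cluster points in $S(x^*,\xi)$. By (h), every such cluster point gives the recourse value $f(\xi)$, and the claim follows again.

Thus $f$ is continuous. By (g) and (5), Lemma 3.2 applies to $h_k:=|f_k-f|$, and so $|\rho_j[f_k]-\rho_j[f]|\le\rho_j[h_k]\to0$. Using this once with $u^k=x_j^k$ and once with a constant sequence, we pass to the limit in (6) and obtain (2). □

**Remark 3.2.** One could instead read [8] as evaluating $Q_j$ at a prescribed continuous function $\bar y_{-j}(\xi)$. The costs $\gamma_j(y_j,\bar y_{-j}(\xi),x,\xi)$ then satisfy (h) automatically. Under Assumption 2.2 and condition (g) for these costs, Theorem 3.3 gives the first-stage point $x^*$. Theorem 2.5, with $X=\{x^*\}$ and one scenario, shows that $S(x^*,\xi)\ne\emptyset$ for the original costs. Hence this reading is also covered.

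## 4 Conclusion

With finitely many scenarios and convex constraint graphs, the existence theorem of [8] follows from one fixed point of the average of two proximal maps. Under conditions (g) and (h), general scenario sets follow by taking a limit.

None of (f), (g), and (h) can be deleted from Theorem 3.3, although a particular game may have an equilibrium without them. It remains to determine for which special classes of ambiguity sets (h) can be removed.

## A Examples of games without equilibrium

Each game below has two players, satisfies (a)–(e) and two of (f)–(h), and has no TSDRNE. Unspecified costs are zero, and unspecified strategy sets are $\{0\}$. In the first two games, $Q_j$ does not involve $y_{-j}$, so they contradict [8, Theorem 2.6] however that argument is interpreted.

**Example A.1** (Without (f)). Let $\Xi$ be a single point, $X_1=X_2=[-1,1]$, and

$$\theta_1=(x_1-x_2)^2,\qquad\theta_2=2x_1x_2-x_1^2,\qquad Y_2(x_2,\xi)=\{-x_2^2\},\qquad\gamma_2=y_2.$$

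The first-stage objectives are $(x_1-x_2)^2$ and $-(x_1-x_2)^2$. Optimality for player 1 forces $x_1=x_2$, and then player 2 gains from any deviation.

**Example A.2** (Without (g)). Let $\Xi=[0,\infty)$, and let each $\mathscr P_j$ consist of the distribution with density $e^{-\xi}$. Let $X_1=X_2=[-1,1]$ and

$$\theta_1=(x_1-x_2)^2,\qquad\theta_2=x_2,\qquad\gamma_2=2x_1x_2\,e^{(1-|x_1|)\xi}.$$

All expectations are finite, and player 2 minimizes $(1+2\operatorname{sgn}x_1)x_2$, where $\operatorname{sgn}0=0$. Hence $x_2=-1$ if $x_1\ge0$, and $x_2=1$ if $x_1<0$. Both cases contradict player 1's optimality condition $x_1=x_2$.

**Example A.3** (Without (h)). Let $\Xi=[-1,1]$, and let each $\mathscr P_j$ be the weakly compact set of all probability measures on $\Xi$. Let $X_1$ be the closed unit disc in $\mathbb R^2$, and let $Y_2\equiv[-1,1]$. The curve $\varphi(s):=(s,1-s^2)$, $|s|\le1$, lies in $X_1$. Put

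$$\gamma_1=\|x_1-\varphi(y_2)\|^2,\qquad\gamma_2=\big((\|x_1\|^2+\xi^2)\,y_2-2\|x_1\|\,\xi\big)^2.$$

At a TSDRNE, $x_1^*$ minimizes $\sup_{w\in D}\|u-w\|^2$ over $u\in X_1$, where $D:=\{\varphi(y_2^*(\xi))\mid\xi\in\Xi\}$. If $D$ contains $p$ and $q$ and lies in the disc with diameter $[p,q]$, then the unique minimizer is $(p+q)/2$, because

$$\max\{\|u-p\|^2,\|u-q\|^2\}\ge\Big\|u-\frac{p+q}2\Big\|^2+\frac{\|p-q\|^2}4.$$

Suppose first that $r:=\|x_1^*\|>0$. Then (3) forces $y_2^*(\xi)=2r\xi/(r^2+\xi^2)$, which equals $\pm1$ at $\xi=\pm r$. Thus $D$ contains $(\pm1,0)$ and lies in the unit disc. Hence $x_1^*=0$, a contradiction.

Suppose next that $x_1^*=0$. Then (3) forces $y_2^*(\xi)=0$ for $\xi\ne0$. With $s:=y_2^*(0)$, we have $D=\{\varphi(0),\varphi(s)\}$. Hence $x_1^*=(s/2,\,1-s^2/2)\ne0$, again a contradiction.

In this game the second-stage equilibrium is unique except at $(x_1,\xi)=(0,0)$. A failure of (h) at a single point can therefore destroy existence.
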